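# A short proof of the bootstrap theorem for functional nonparametric regression under dependence, and a non-vacuous version

Claude

*Autonomous unpublished manuscript*

**Abstract:** Raña, Aneiros, Vilar and Vieu (2016) stated the almost sure validity of the naive and wild bootstrap for kernel regression with an α-mixing functional covariate. We prove their theorem, as stated, from one symmetrization identity. The identity shows that the first-order bias coefficient is zero, while one of their assumptions requires it to be non-zero. The theorem therefore holds vacuously. Examples show that both of its assertions become false if that requirement is simply deleted. We then delete it and prove the same conclusion directly, adding an annular decay condition on the small ball probabilities and, for the naive bootstrap, a regularity condition on the whole support. The conditions on moments, mixing rate and bandwidths are unchanged.

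**MSC 2010 subject classifications:** 62G08, 62G09, 62G20.

**Keywords and phrases:** Functional data, bootstrap, kernel regression, α-mixing, symmetrization.

## 1. Introduction

Forecasting a time series from a whole stretch of its past leads to a regression problem in which the covariate is a curve and the observations are dependent. Kernel estimators for this problem are treated in Ferraty and Vieu (2006) [8]. Their asymptotic normality is due to Ferraty, Mas and Vieu (2007) [6] for independent data, and to Masry (2005) [11] and Delsol (2009) [5] under α-mixing.

The limit laws contain unknown constants, which makes resampling attractive. Ferraty, Van Keilegom and Vieu (2010) [7] studied the naive and wild bootstrap for independent samples, and Raña, Aneiros, Vilar and Vieu (2016) [13] did so for α-mixing samples. Functional responses were considered later by Zhu and Politis (2017) [16] and by Krebs (2018) [10], who works with ergodic data and martingale difference errors.

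The proof in [13] follows [7]. It uses the central limit theorem of [5], expansions of the mean and variance of the estimator, and a three-term decomposition showing that the bootstrap reproduces the leading bias. That bias is proportional to a derivative $\varphi'_\chi(0)$, which is assumed to be non-zero.

Our starting point is that the other assumptions force $\varphi'_\chi(0)=0$. The proof exchanges two independent copies of the covariate and applies dominated convergence (Lemma 6.1). This gives the theorem of [13] in full, because it shows that no model satisfies its hypotheses. The offending clause cannot be avoided: without it the theorem is false for both resampling schemes.

The same lemma also gives a direct route to a statement with content, since there is no bias left to reproduce. Theorem 3.2 removes the clause and adds one condition, (A), for the wild bootstrap and a second, (B), for the naive bootstrap. Its proof uses no result on kernel regression. Besides textbook limit theorems, it needs only the inequalities of Davydov and Fuk–Nagaev.

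Several ideas are borrowed.

- The symmetrization is the usual Green formula for a symmetric kernel. For its use with ball averages see Adamowicz, Kijowski and Soultanis (2020) [1] and Minne and Tewodrose (2022) [12]. An iteration improving a Hölder exponent, as in Lemma 6.3, also appears in [1].
- Condition (A) is the annular decay of Buckley (1999) [3]. Krebs [10] assumes a conditional form of it at the estimation point, and for the naive bootstrap he assumes convergence of the residual moments.
- The block argument and covariance splitting are classical, and are used in this setting in [11, 5].
- The treatment of the residuals uses ideas of Stone (1977) [15] and Freedman (1981) [9].

Section 2 gives the model and Section 3 the assumptions and results. Section 4 contains examples and Section 5 some remarks. The lemmas are in Section 6 and the theorems are proved in Section 7.

## 2. The model and the estimator

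Let
$$Y_i=m(X_i)+\varepsilon_i ,$$
where the pairs $(X_i,Y_i)$ are α-mixing and each is distributed as $(X,Y)$. The errors are i.i.d., with $\mathbb E(\varepsilon|X)=0$ and $\mathbb E(\varepsilon^2|X)=\sigma_\varepsilon^2(X)$. They need not be independent of the covariates.

The covariates take values in a space $\mathcal H$ with a semi-metric $d$. As usual, this means that $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. It is taken to be jointly measurable.

From the sample $\mathcal S=\{(X_i,Y_i)\}_{i\le n}$ one forms
$$\widehat m_t(x)=\frac{\sum_{i=1}^nK(d(X_i,x)/t)Y_i}{\sum_{i=1}^nK(d(X_i,x)/t)} .$$
The target is $m(\chi)$ at a fixed $\chi\in\mathcal H$. The estimator has bandwidth $h=h_n$, and the pilot estimator has bandwidth $b=b_n$.

## 3. Asymptotic theory

### 3.1. Assumptions

Let $B(x,t)$ be the closed ball, and put
$$F_x(t)=P(X\in B(x,t)),\qquad \varphi_x(s)=\mathbb E\big(m(X)-m(x)\,\big|\,d(X,x)=s\big),$$
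$$\tau_{tx}(s)=F_x(ts)/F_x(t),\qquad \tau_{0x}(s)=\lim_{t\downarrow0}\tau_{tx}(s),$$
$$M_{0x}=K(1)-\int_0^1(sK(s))'\tau_{0x}(s)\,ds,\qquad M_{jx}=K^j(1)-\int_0^1(K^j)'(s)\tau_{0x}(s)\,ds\quad(j=1,2).$$
We abbreviate
$$F=F_\chi,\qquad N=nF(h),\qquad K_i=K(d(X_i,\chi)/h).$$
Let $\Theta(t)$ be the larger of $F(t)^2$ and $\max_{i\ne j}P(X_i,X_j\in B(\chi,t))$. The assumptions of [13] are as follows.

- **(H1)** $m$ and $\sigma^2_\varepsilon$ are continuous near $\chi$, and $\sigma_\varepsilon^2(\chi)>0$.
- **(H2)** $F(0)=0=\varphi_\chi(0)$, and $\varphi'_\chi(0)$ exists.
- **(H3)** $\tau_{h\chi}\to\tau_{0\chi}$ pointwise, and $\tau_{0\chi}\ne1_{[0,1]}$.
- **(H4)** $\mathbb E(|\varepsilon|^p|X)\le M$ for some $p>2$ and $M<\infty$.
- **(H5)** $\mathbb E(|Y_iY_j|^p|X_i,X_j)\le M$ and $\mathbb E(|Y_i|^p|X_i,X_j)\le M$ for all $i,j$.
- **(H6)** $h\sqrt N=O(1)$ and $N\to\infty$.
- **(H7)** $K$ has support $[0,1]$, is $C^1$ with $K'\le0$ on $[0,1)$, and $K(1)>0$. (As the formulas for $M_{jx}$ presuppose, $K(1)$ is the limit from the left.)
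- **(H8)** The mixing coefficients satisfy $\alpha(k)\le Ck^{-a}$.
- **(H9)** $\Theta(h)=O(F(h)^{1+v})$ for some $v>0$ with $a>\frac{(1+v)p-2}{v(p-2)}$.
- **(H10)** $nF(h)^{1+\gamma}\to\infty$ for some $\gamma>0$ with $a>\max\{\frac4\gamma,\frac p{p-2}+\frac{2(p-1)}{\gamma(p-2)}\}$.
- **(H11)** On some ball around $\chi$, $\mathbb E(|Y|\,|X=\cdot)$ is continuous and $\mathbb E(|Y|^q|X=\cdot)$ is bounded for each $q\ge1$.
- **(H12)** For $(x,s)$ near $(\chi,0)$, $\varphi_x(0)=0$, and $\varphi'_x(s)$ exists and is Hölder of order $\lambda\in(0,1]$ in $(x,s)$. Moreover,
$$\varphi_x'(0)\neq0\quad\text{for $x$ near }\chi.\tag{N}$$
- **(H13)** $F_x(0)=0$ for all $x$, and $F_x(t)/F(t)$ is $\lambda$-Hölder in $x$, uniformly for small $t$.
- **(H14)** Each $\tau_{0x}$ exists, and $\tau_{hx}(s)\to\tau_{0x}(s)$ uniformly in $(x,s)$. Each $M_{jx}$ is $\lambda$-Hölder in $x$, $M_{1x}$ is bounded away from zero near $\chi$, and $M_{0\chi},M_{2\chi}>0$.
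- **(H15)** $B(\chi,h)$ is covered by $r_n=O(n^{b/h})$ balls of radius $l_n=o(bN^{-1/2})$.
- **(H16)** The sequences $b$, $h/b$, $b^{1+\lambda}\sqrt N$, $(F(h)/F(b))\log n$ and $n^{1/p}F(h)^{1/2}\log n$ tend to zero. Also $F(b+h)/F(b)\to1$, $bh^{\lambda-1}=O(1)$ and $h=O(bF(b))$.
- **(H17)** $a>4.5$.

We write **(H⁻)** for (H1)–(H17) with the clause (N) deleted. The next two conditions are not used for Theorem 3.1.

- **(A)** There are $C,\delta>0$ such that, for $x\in B(\chi,\delta)$ and $0<s<t\le\delta$,
$$F_x(t)-F_x(s)\le C(1-s/t)F_x(t).$$
- **(B)** There is a set $\mathcal E$ with $P(X\in\mathcal E)=1$ on which $m$ is uniformly continuous. For some $C$, all $x\in\mathcal E$ and all $t\le1/C$, the inequality in (A) holds and $F(t)/C\le F_x(t)\le CF(t)$.

For instance, (A) holds for a projection semi-metric when the projected covariate has a density bounded above and away from zero near $\chi$.

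### 3.2. The bootstrap procedures

Let $\widehat\varepsilon_i=Y_i-\widehat m_b(X_i)$.

**Naive bootstrap.** The $\varepsilon_i^*$ are drawn independently from the empirical law of the centred residuals $e_i=\widehat\varepsilon_i-n^{-1}\sum_j\widehat\varepsilon_j$.

**Wild bootstrap.** Here $\varepsilon_i^*=\widehat\varepsilon_iV_i$, where the $V_i$ are i.i.d., independent of $\mathcal S$, with mean zero and variance one.

In both cases
$$\widehat m^*_{hb}(\chi)=\frac{\sum_iK_i(\widehat m_b(X_i)+\varepsilon_i^*)}{\sum_iK_i}.$$

### 3.3. Asymptotic results

With $P^{\mathcal S}$ denoting probability given $\mathcal S$, the property of interest is
$$\sup_{y\in\mathbb R}\Big|P^{\mathcal S}\big(\sqrt N(\widehat m^*_{hb}(\chi)-\widehat m_b(\chi))\le y\big)-P\big(\sqrt N(\widehat m_h(\chi)-m(\chi))\le y\big)\Big|\to0\quad\text{a.s.}\tag{3.1}$$

**Theorem 3.1** (Theorem 3.1 of [13]). *Under (H1)–(H17), (3.1) holds for the wild bootstrap. If $\sigma^2_\varepsilon$ is constant, it also holds for the naive bootstrap.*

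Our proof shows that (H⁻) contradicts (N), so this theorem is vacuous. The hypotheses of the next one can be satisfied.

**Theorem 3.2.** *Under (H⁻) and (A), (3.1) holds for the wild bootstrap. If in addition $\sigma^2_\varepsilon$ is constant and (B) holds, it also holds for the naive bootstrap.*

Neither proof uses (H15). From (H14) we need only the existence of $\tau_{0\chi}$ and $M_{0\chi}>0$.

## 4. Examples

The examples show that Theorem 3.2 is not vacuous and that (A) and (B) cannot simply be omitted. They play no part in the proofs.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|$ be the distance from $t$ to $0$ in $\mathbb T$. We take $K=1_{[0,1]}$, $\chi=0$, $\lambda=1$, $p=5$, $r_n=1$, $l_n=h$ and $a$ large. To make $\mathcal H$ infinite-dimensional, append coordinates that $d$ ignores.

### 4.1. A model covered by Theorem 3.2

Let the $X_i$ be i.i.d. uniform on $\mathbb T$, with $d(x,y)=|x-y|$. Let the errors be independent random signs, and put $m(x)=\sin2\pi x$, $h=n^{-1/2}$, $b=n^{-1/5}$. Then $F_x(t)=2t$ and $\varphi_x(s)=m(x)(\cos2\pi s-1)$. Conditions (H⁻), (A) and (B) hold, with $v=1$ and $\gamma=1/2$.

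### 4.2. Failure of the naive bootstrap without (B)

Adjoin to the previous space a copy of $\mathbb T^6$, with the maximum distance, at distance 1 from $\mathbb T$. Let $X$ be uniform on each part with probability $1/2$, and let $m=0$ on $\mathbb T^6$. Then $F_x(t)$ equals $t$ on $\mathbb T$ and $32t^6$ on $\mathbb T^6$, and (H⁻) and (A) still hold.

A sample point in $\mathbb T^6$ has another sample point within distance $b$ with probability at most $32nb^6\to0$. Otherwise its residual is zero. On $\mathbb T$ the pilot estimator is consistent in mean square, and all residuals are bounded. Hence the variance of $\varepsilon^*_1$ tends in probability to $1/2$ instead of $1$. By Lindeberg's theorem the bootstrap law is, up to a shift, asymptotically normal with half the correct variance. So (3.1) fails.

This example also explains the role of symmetry. If $d(y,x)$ on $\mathbb T$ is replaced by the length of the positively oriented arc from $x$ to $y$, then $\varphi_x(s)=m(x+s)-m(x)$. All of (H1)–(H17) then hold, and the naive bootstrap fails as before. Thus Theorem 3.1 would be false if asymmetric distances were admitted.

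### 4.3. Failure of the wild bootstrap without (A)

**The data.** Let $m=0$, and let $\varepsilon_i$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Independently, let $(\eta_{ik})_i$, $k\ge1$, be independent stationary Markov chains on $\{0,1\}$ that change state with probability $1/4$. Put
$$X_i=\operatorname{sign}(\varepsilon_i)\sum_{k\ge1}2^{-k}\eta_{ik}\pmod 1 .$$
Then $X_i$ is uniform and independent of $\varepsilon_i$. The maximal correlation between the past and future of independent sequences is the supremum of the individual maximal correlations (see Bradley, 2005 [2], Section 5; such products of chains are a familiar source of examples). Therefore $\alpha(j)\le2^{-j}$.

Given the errors, the binary digits of $X_i$ and $X_j$, $i\ne j$, form i.i.d. pairs of fair bits with correlation $\rho=\operatorname{sign}(\varepsilon_i\varepsilon_j)2^{-|i-j|}$. This has two consequences. First,
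$$P(|X_i|,|X_j|\le2^{-k})\le4(3/8)^k.$$
Second, if $\psi_\nu(t)=\nu^{-1}\sum_{r<\nu}\cos(2\pi2^rt)$, the ergodic theorem gives
$$\psi_\nu(X_i-X_j)\to\prod_{r\ge1}\Big(\frac{1+\rho}2+\frac{1-\rho}2\cos(2\pi2^{-r})\Big)\quad\text{a.s. as }\nu\to\infty.$$
The first factor is $\rho$, and the others have a positive product. So we can choose $\nu_k$ such that, with probability at least $1-1/k$, $\psi_{\nu_k}(X_i-X_j)$ has the sign of $\varepsilon_i\varepsilon_j$ for all distinct $i,j\le32^k$.

**The semi-metric.** For $k\ge10$ let $J_k=(2^{-k},(1+1/k)2^{-k})$. Take the continuous function on $[0,1/2]$ that equals $2^{-k}$ on $J_k$, equals $t$ for $t\ge2^{-9}$, and is linear on the intervals in between. On each $J_k$ add $c_k\psi_{\nu_k}(t)\operatorname{dist}(t,J_k^c)$, and call the result $g$. For small enough $c_k\in(0,1)$, $g$ is 2-Lipschitz, $g(t)\ge2t/3$, and $g(t)/t\to1$ as $t\downarrow0$.

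Put $d(x,y)=g(|x-y|)^{1/2}$. The triangle inequality holds because $|r-s|\le t\le s$ implies
$$g(r)\le g(s)+2t\le\big(\sqrt{g(s)}+\sqrt{g(t)}\big)^2.$$
Here $F_x(t)=F(t)\sim2t^2$. So (H⁻) holds with $h=n^{-2/5}$, $b=n^{-1/10}$, $\gamma=1/5$ and $v=\log_2(4/3)$.

**The failure.** Let $n=32^k$, so that $b^2=2^{-k}$. On the event above, a point $X_j$ with $|X_i-X_j|\in J_k$ lies in $B(X_i,b)$ exactly when $\varepsilon_j\neq\varepsilon_i$.

The number of $j\le n$ with a given value of $\varepsilon_j$ and with $X_j$ in a given arc differs from its mean by $O_P(n^{3/4})$, uniformly over arcs. This follows from Chebyshev's inequality on a grid of mesh $n^{-1/4}$. Since $n2^{-k}=n^{4/5}$, we obtain
$$k\,\widehat m_b(X_i)=-\tfrac23\operatorname{sign}(\varepsilon_i)+o_P(1)\quad\text{uniformly in }i.$$
Chebyshev's inequality also gives $k\,\widehat m_b(\chi)=o_P(1)$.

The covariance bound (6.7) below does not use (A), and it applies with $\varepsilon_i$ replaced by any function of this two-valued variable. It gives $\widehat m_h(\chi)=O_P(N^{-1/2})$ and $\sum K_i\operatorname{sign}(\varepsilon_i)/\sum K_i\to-1/3$ in probability. The residuals are bounded, so the bootstrap variance is $O_P(1/N)$. Consequently, in probability,
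$$k\big(\widehat m^*_{hb}(\chi)-\widehat m_b(\chi)\big)\to2/9,\qquad k\big(\widehat m_h(\chi)-m(\chi)\big)\to0 .$$
The supremum in (3.1) therefore tends to 1 in probability along $n=32^k$.

## 5. Concluding remarks

Under (H⁻) and (A) the bias is $O(h^{1+\lambda})$, so (H6) is an undersmoothing condition. The intervals proposed in [13] are then asymptotically valid because the bias is negligible. We do not treat larger bandwidths, for which the bootstrap would have to reproduce a bias of higher order. Nor do we claim that (A) and (B) are the weakest possible conditions.

## 6. Some technical lemmas

The letters $c,C$ denote positive constants that may change from line to line. Radii are assumed small and $n$ large.

### 6.1. The first-order bias vanishes

**Lemma 6.1.** *Under (H⁻), $\varphi'_\chi(0)=0$.*

*Proof.* By (H6), $F(t)>0$ for all $t>0$. Also $\tau_{0\chi}(1/2)<1$. Otherwise $\tau_{0\chi}(2^{-k})=1$ for all $k$, so $\tau_{0\chi}=1$ on $(0,1]$ and $M_{0\chi}=0$, contrary to (H14).

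By (H13), $|F_x(t)/F(t)-1|\le Cd(x,\chi)^\lambda$. Hence, for $\delta$ small, $x\in U:=B(\chi,\delta)$ and $t\le\delta$,
$$\tfrac12F(t)\le F_x(t)\le2F(t),\qquad F_x(t)-F_x(t/2)\ge cF(t).\tag{6.1}$$

Suppose that $\varphi'_\chi(0)\ne0$. Changing the sign of $m$ if necessary, we may take it positive. After reducing $\delta$, $m$ is bounded and continuous on $U$, and (H12) gives $\varphi_x(s)\ge cs$ for $x\in U$ and $s\le\delta$.

Let $X'$ be an independent copy of $X$, let $D=d(X,X')$, and let $w(x)=(\delta/2-d(x,\chi))_+$. For $t\le\delta/2$ put
$$I_t=\mathbb E\big[w(X)\,(m(X')-m(X))\,1_{D\le t}\big].$$
Conditioning on $X$ and using (6.1),
$$I_t\ge\frac{ct}2\,\mathbb E\big[w(X)(F_X(t)-F_X(t/2))\big]\ge c'\,tF(t),$$
where $c'>0$ because $\mathbb Ew(X)>0$.

Exchanging $X$ and $X'$ gives
$$2I_t=\mathbb E\big[(w(X)-w(X'))\,(m(X')-m(X))\,1_{D\le t}\big].$$
Since $w$ is 1-Lipschitz,
$$\frac{2I_t}{tF(t)}\le\mathbb E\Big[1_U(X)\,\frac{\mathbb E\big(1_U(X')\,|m(X')-m(X)|\,1_{D\le t}\,\big|\,X\big)}{F(t)}\Big].$$
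By (6.1) the fraction is bounded on $U$, and by the continuity of $m$ it tends to zero pointwise as $t\downarrow0$. Dominated convergence gives $I_t=o(tF(t))$, a contradiction. ∎

This is all that Theorem 3.1 needs.

### 6.2. Lemmas for Theorem 3.2

Assume (H⁻) and (A) from now on. We use two classical inequalities.

*Davydov's inequality* [4]. If the σ-fields generated by $\xi$ and $\zeta$ have mixing coefficient $\alpha$, then for $2<q\le\infty$
$$|\operatorname{Cov}(\xi,\zeta)|\le C\alpha^{1-2/q}\|\xi\|_q\|\zeta\|_q .$$

*The Fuk–Nagaev inequality* (Rio, 2017 [14], Theorem 6.2, for bounded variables). Let $\xi_1,\dots,\xi_n$ be centred, bounded by $T$, and have mixing coefficients as in (H8). Put $s^2=\sum_{i,j}|\operatorname{Cov}(\xi_i,\xi_j)|$. Then for $r\ge1$ and $y>0$,
$$P\Big(\Big|\sum_i\xi_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{rs^2}\Big)^{-r/2}+\frac{Cn}r\Big(\frac{rT}y\Big)^{a+1},\tag{6.2}$$
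where $C$ depends only on the constants in (H8).

Set $K(s)=K(0)$ for $s<0$. For $0<l\le t$ define
$$\Delta_{x,l,t}(y)=K\Big(\frac{d(y,x)-l}t\Big)-K\Big(\frac{d(y,x)+l}t\Big).$$
This function vanishes outside $B(x,2t)$. Since $K$ is non-increasing, it dominates $|K(d(y,x')/t)-K(d(y,x)/t)|$ for every $x'\in B(x,l)$.

**Lemma 6.2.**

*(a) $F(2t)\le CF(t)$, and $F(t)=t^{u+o(1)}$ as $t\downarrow0$ for some $u\in(0,\infty)$.*

*(b) $F(s)/s\le CF(t)/t$ for $s\le t$.*

*(c) $\mathbb E\Delta_{x,l,t}(X)\le CF(t)\,l/t$ for $x$ near $\chi$ and, under (B), for $x\in\mathcal E$.*

*Proof.* (a) By (A) there is a fixed $\beta<1$ with $F(\beta t)\ge F(t)/2$. Iterating gives the first claim. Hence $\tau_{0\chi}(1/2)=2^{-u}$ with $0<u<\infty$, and $k^{-1}\log F(2^{-k})\to-u\log2$. The second claim follows because $F$ is monotone.

(b) We may assume $s\le t/4$. By (6.1) there is an $x$ with $r=d(x,\chi)\in(t/2,t]$. The ball $B(x,s)$ lies in $B(\chi,r+s)\setminus B(\chi,r-2s)$. So (6.1) and (A) give $F(s)\le2F_x(s)\le C(s/t)F(2t)$.

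(c) The kernel is a mixture, with finite total mass, of the functions $1_{(-\infty,r]}$ with $0\le r\le1$. For each of them the expectation is
$$P(rt-l<d(X,x)\le rt+l)\le Cl\,\frac{F_x(rt+l)}{rt+l}\le\frac{Cl\,F(t)}t .$$
The first inequality is (A), and is trivial if $rt\le l$. The second uses $F_x\le CF$, (b) and (a). ∎

We record what is needed about the bandwidths. By (H10) and (H17),
$$F(h)^{-1}\le N^{1/\gamma}\le N^{a/4},\qquad N\le n\le N^{1+a/4}\le N^{2(a+1)/5}.\tag{6.3}$$
By (H16) and Lemma 6.2(b), $F(h)\le CF(b)h/b\le CF(b)^2$ and $F(b)\le Cb$. Also $b^2\le b^{1+\lambda}=o(N^{-1/2})$. Therefore
$$nF(b)\ge c\sqrt{nN},\qquad cn^{-1/2}\le F(b)\le Cb,\qquad b=o(N^{-1/4}).\tag{6.4}$$

Put
$$m_t(x)=\frac{\mathbb E[K(d(X,x)/t)m(X)]}{\mathbb EK(d(X,x)/t)}.$$
For $x$ near $\chi$ the denominator lies between $cF(t)$ and $CF(t)$, by (H7) and (6.1).

**Lemma 6.3.** *If $d(x,\chi)\le t$, then $|m_t(x)-m(x)|\le Ct^{1+\lambda}$. Moreover,*
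$$\omega(s):=\sup_{x\in B(\chi,s)}|m(x)-m(\chi)|\le Cs^{2/3}.$$

*Proof.* By Lemma 6.1 and (H12), $|\varphi_x(s)|\le Ct^{1+\lambda}$ for $s\le t$. The difference $m_t(x)-m(x)$ is a weighted mean of these values, which proves the first claim.

Let $d(x,\chi)\le s\le t$. At $x=\chi$ the quantity $\mathbb E[K(d(X,x)/t)(m(X)-m(\chi))]$ is $O(tF(t))$ by the first claim. Moving the centre from $\chi$ to $x$ changes it by at most
$$\omega(2t)\,\mathbb E\Delta_{\chi,s,t}(X)\le C\omega(2t)F(t)s/t.$$
Dividing by $\mathbb EK(d(X,x)/t)$ and using the first claim at $x$, we get
$$\omega(s)\le C\big(t+\omega(2t)s/t\big).$$
Since $\omega$ is bounded, the choice $t=s^{1/2}$ gives $\omega(s)\le Cs^{1/2}$. With this bound, the choice $t=s^{2/3}$ gives the result. ∎

**Lemma 6.4.** *Let $Z_i=f_n(X_i,Y_i)$ and $S_n=\sum_{i\le n}(Z_i-\mathbb EZ_i)$.*

*(a) If $\mathbb E|Z_1|^q\le C_qF(h)$ for all $q\ge1$, then $S_n=o(N^{5/6})$ a.s.*

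*(b) If $\mathbb E|Z_1|^q\le C_qF(b)$ for all $q\geq1$, then $P(|S_n|>\epsilon\sqrt n)\le Cn^{-7/4}$ for each $\epsilon>0$. Here $C$ depends on $f_n$ only through the constants $C_q$.*

*Proof.* Let $(\pi,y)$ be $(F(h),N^{5/6})$ in case (a), and $(F(b),\sqrt n)$ in case (b). Fix $\eta>0$ and truncate $Z_i$ at $n^{\eta/(a+1)}$. By Markov's inequality and a moment of high order, the discarded part contributes more than $\epsilon y/2$ with probability $O(n^{-2})$.

For the truncated variables, Davydov's inequality with $1-2/q=2/a$ gives $s^2\le Cn\pi^{1-2/a}$. By (6.3) and (6.4), $s^2/y^2$ is at most $CN^{-1/6}$ in case (a) and $CN^{-(1-2/a)/4}$ in case (b). Both are bounded by a negative power of $n$. So (6.2), with $r$ large and fixed, gives
$$P(|S_n|>\epsilon y)\le Cn^{-2}+Cn^{1+\eta}y^{-(a+1)} .$$
In case (a), $y^{a+1}\ge n^{25/12}$ by (6.3), and the Borel–Cantelli lemma applies for small $\eta$. In case (b), use $(a+1)/2>11/4$ and take $\eta$ small. ∎

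**Lemma 6.5.** *Almost surely:*

*(a) $\sup_{x\in B(\chi,h)}|\widehat m_b(x)-m(x)|=o(N^{-1/2})$;*

*(b) under (B), $n^{-1}\sum_i(\widehat m_b(X_i)-m(X_i))^2\to0$.*

*Proof.* In case (a) let $A_n=B(\chi,h)$ and $\theta_n=N^{-1/2}$, and let $\xi_j$ be $1$ or $Y_j$. In case (b) let $A_n=\mathcal E$ and $\theta_n=1$, and let $\xi_j$ be a fixed bounded function of $(X_j,Y_j)$. We claim that, almost surely,
$$\sup_{x\in A_n}\Big|\sum_{j}K(d(X_j,x)/b)\xi_j-n\mathbb E[K(d(X_1,x)/b)\xi_1]\Big|=o(\theta_nnF(b)).\tag{6.5}$$

Fix $\epsilon\in(0,1)$ and put $l=\epsilon\theta_nb$. We first cover $A_n$ by at most $n^{2/3}$ balls $B(x_k,l)$ with $x_k\in A_n$. Take a maximal family of points of $A_n$ at mutual distances greater than $r$. Their balls of radius $r$ cover $A_n$, and their balls of radius $r/2$ are disjoint.

In case (b) take $r=l$. The family has at most $C/F(l/2)=O(\sqrt n)$ points, by Lemma 6.2(a) and (6.4).

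In case (a) take $r=b^3$, which is at most $l$ by (6.4). Since $h\le CbF(b)=b^{1+u+o(1)}$, the number of points is at most
$$\frac{2F(h+b^3)}{F(b^3/2)}\le b^{\min(u^2-2u,\,0)+o(1)}\le b^{-1+o(1)}\le n^{1/2+o(1)} .$$

Now apply Lemma 6.4(b) to $K(d(X_j,x_k)/b)\xi_j$ and to $\Delta_{x_k,l,b}(X_j)|\xi_j|$, using (H11) for the moments in case (a). Since $\sum_n n^{2/3-7/4}<\infty$, almost surely all their centred sums are eventually at most $\epsilon\sqrt n$ in absolute value. For $x\in B(x_k,l)$ the quantity in (6.5) is then at most
$$2\epsilon\sqrt n+2n\,\mathbb E[\Delta_{x_k,l,b}(X_1)|\xi_1|]\le C\epsilon\,\theta_nnF(b),$$
by Lemma 6.2(c) and (6.4). The constant does not depend on $\epsilon$, so (6.5) follows.

(a) Taking the ratio of the cases $\xi_j=Y_j$ and $\xi_j=1$ gives $\widehat m_b-m_b=o(N^{-1/2})$ uniformly on $B(\chi,h)$. By Lemma 6.3 and (H16), $m_b-m$ satisfies the same bound.

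(b) Write $\widehat m_b(X_i)=\sum_jW_{ij}Y_j$. By (6.5) with $\xi_j=1$, the denominators of these weights all lie between $cnF(b)$ and $CnF(b)$. As $d$ is symmetric, the column sums of $W$ are bounded. Its rows sum to one, so Jensen's inequality gives $\sum_i(Wz)_i^2\le C\sum_jz_j^2$ for every vector $z$.

Put $\zeta_j=\varepsilon_j1_{|\varepsilon_j|>T}$ and $\xi_j=Y_j-\zeta_j$. Then $\xi_j$ is bounded, because $m(X)$ is bounded by (H5). Also $|\mathbb E(\xi_j|X_j)-m(X_j)|\le MT^{1-p}$ by (H4). So (6.5) and the uniform continuity of $m$ on $\mathcal E$ give
$$\limsup_n\max_i|(W\xi)_i-m(X_i)|\le MT^{1-p}.$$
By the strong law for the i.i.d. errors, $\limsup_n n^{-1}\sum_i(W\zeta)_i^2\le C\,\mathbb E\zeta_1^2$. Let $T\to\infty$ through the integers. ∎

Put $\mu_n=n\mathbb EK_1$ and $s_n^2=n\mathbb E[K_1^2\varepsilon_1^2]$. By (H1) and (H7),
$$cN\le\mu_n\le CN,\qquad cN\le s_n^2\le CN.\tag{6.6}$$

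**Lemma 6.6.** *$s_n^{-1}\sum_iK_i\varepsilon_i$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Let $Z_i=K_i\varepsilon_i$ and $\beta=a(1-2/p)$. For $i\ne j$, (H5) and (H9) give $|\operatorname{Cov}(Z_i,Z_j)|\le CF(h)^{1+v}$. Davydov's inequality and (H4) give the second bound $C|i-j|^{-\beta}F(h)^{2/p}$.

The condition on $a$ in (H9) says that $v(\beta-1)>1-2/p$. Choose $v'<v$ with the same property. Use the first bound for $|i-j|\le F(h)^{-v'}$ and the second beyond that. Uniformly in $i$,
$$\sum_{j\ne i}|\operatorname{Cov}(Z_i,Z_j)|\le CF(h)^{1+v-v'}+CF(h)^{2/p+v'(\beta-1)}=o(F(h)).\tag{6.7}$$
Thus $\operatorname{Var}(\sum_{i\in I}Z_i)=(1+o(1))|I|s_n^2/n$, uniformly over index sets $I$.

Split $\{1,\dots,n\}$ into blocks of length $L=\lceil N^{3/7}\rceil$ separated by gaps of length $G=\lceil N^{2/5}\rceil$. Only $o(n)$ indices lie outside complete blocks, so they contribute $o_P(s_n)$. The variances of the block sums add up to $(1+o(1))s_n^2$.

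Apply Davydov's inequality with $q=\infty$, one block at a time. Replacing the block sums by independent copies changes the characteristic function of their total by at most $C(n/L)G^{-a}$. By (6.3) this is at most $CG/L\to0$.

Finally, each block sum has $L^q$ norm at most $C_qL$, by (H11). The Lyapunov ratio of order $q$ is therefore at most
$$Cn(L/s_n)^q\le CnN^{-q/14}.$$
By (6.3) this tends to zero for large $q$, and Lyapunov's theorem completes the proof. ∎

## 7. Proofs of the theorems

### 7.1. Proof of Theorem 3.1

Assumptions (H1)–(H17) consist of (H⁻) and (N). By Lemma 6.1, (H⁻) implies $\varphi'_\chi(0)=0$, which contradicts (N). No model satisfies the hypotheses, so both assertions hold. ∎

### 7.2. Proof of Theorem 3.2

The supremum in (3.1) is unchanged if $\sqrt N$ is replaced by $\mu_n/s_n$. By Pólya's theorem, it is enough to show that both errors, so normalized, converge in law to $\mathcal N(0,1)$, the bootstrap error conditionally on almost every sample sequence. We have
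$$\widehat m_h(\chi)-m(\chi)=\frac{\sum_iK_i\varepsilon_i+R_n}{\sum_iK_i},\qquad \widehat m^*_{hb}(\chi)-\widehat m_b(\chi)=\frac{\sum_iK_i\varepsilon^*_i+R_n^*}{\sum_iK_i},$$
where
$$R_n=\sum_iK_i(m(X_i)-m(\chi)),\qquad R_n^*=\sum_iK_i(\widehat m_b(X_i)-\widehat m_b(\chi)).$$

By Lemma 6.4(a), (H11) and (6.6), almost surely
$$\sum_iK_i\sim\mu_n,\qquad\sum_iK_i^2\sim n\mathbb EK_1^2,\qquad\sum_iK_i^2\varepsilon_i^2\sim s_n^2,\qquad\sum_iK_i^4\varepsilon_i^4=O(N).\tag{7.1}$$

**The remainders.** Lemma 6.3 and (H6) give $\mathbb ER_n=O(Nh^{1+\lambda})=o(\sqrt N)$ and $\omega(h)=O(N^{-1/3})$. Applying Lemma 6.4(a) to $N^{1/3}K_i(m(X_i)-m(\chi))$ gives $R_n-\mathbb ER_n=o(\sqrt N)$ a.s. Lemma 6.5(a) and (7.1) give $R_n^*-R_n=o(\sqrt N)$ a.s. Thus both remainders are $o(s_n)$ a.s.

With Lemma 6.6 this settles the estimation error. It remains to prove that $s_n^{-1}\sum_iK_i\varepsilon_i^*$ is conditionally asymptotically standard normal.

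**Wild bootstrap.** By Lemma 6.5(a), $\sum_iK_i^2(\widehat\varepsilon_i-\varepsilon_i)^2\to0$ a.s. By (7.1), the coefficients $c_i=K_i\widehat\varepsilon_i/s_n$ therefore satisfy $\sum_ic_i^2\to1$ and $\max_i|c_i|=O(N^{-1/4})$ a.s. The $V_i$ are i.i.d. with mean zero and variance one, so Lindeberg's theorem applies to $\sum_ic_iV_i$.

**Naive bootstrap.** Lemma 6.5(b) and the strong law give $n^{-1}\sum_i(e_i-\varepsilon_i)^2\to0$ a.s. Hence the conditional variance of $\varepsilon_1^*$ tends to $\sigma^2_\varepsilon$. The inequality
$$e_i^2\,1_{|e_i|>2T}\le4(e_i-\varepsilon_i)^2+4\varepsilon_i^2\,1_{|\varepsilon_i|>T}$$
and the strong law show that the conditional laws of $(\varepsilon_1^*)^2$ are almost surely uniformly integrable. Finally, $\max_iK_i/s_n\to0$, and $\sigma_\varepsilon^2\sum_iK_i^2/s_n^2\to1$ by (7.1) and homoscedasticity. Lindeberg's theorem applies again. ∎

## References

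[1] Adamowicz, T., Kijowski, A. and Soultanis, E. (2020). Asymptotically mean value harmonic functions in doubling metric measure spaces. arXiv:2005.13902.

[2] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, **2** 107–144.

[3] Buckley, S.M. (1999). Is the maximal function of a Lipschitz function continuous? *Ann. Acad. Sci. Fenn. Math.*, **24** 519–528.

[4] Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, **13** 691–696.

[5] Delsol, L. (2009). Advances on asymptotic normality in non-parametric functional time series analysis. *Statistics*, **43** 13–33.

[6] Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.*, **49** 267–286.

[7] Ferraty, F., Van Keilegom, I. and Vieu, P. (2010). On the validity of the bootstrap in non-parametric functional regression. *Scand. J. Statist.*, **37** 286–306.

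[8] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis.* Springer, New York.

[9] Freedman, D.A. (1981). Bootstrapping regression models. *Ann. Statist.*, **9** 1218–1228.

[10] Krebs, J.T.N. (2018). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. arXiv:1806.10196.

[11] Masry, E. (2005). Nonparametric regression estimation for dependent functional data: asymptotic normality. *Stochastic Process. Appl.*, **115** 155–177.

[12] Minne, A. and Tewodrose, D. (2022). Symmetrized and non-symmetrized asymptotic mean value Laplacian in metric measure spaces. arXiv:2202.09295.

[13] Raña, P., Aneiros, G., Vilar, J. and Vieu, P. (2016). Bootstrap confidence intervals in functional nonparametric regression under dependence. *Electron. J. Stat.*, **10** 1973–1999.

[14] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

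[15] Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.*, **5** 595–620.

[16] Zhu, T. and Politis, D.N. (2017). Kernel estimates of nonparametric functional autoregression models and their bootstrap approximation. *Electron. J. Stat.*, **11** 2876–2906.
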